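\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\NN}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\pmin}{p_{\mathsf{min}}}
\newcommand{\ot}{\overline t}
\newcommand{\oq}{\overline q}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{Smoothed analysis of the Bregman proximal gradient method
for linear optimization under entropic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

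\begin{abstract}
We study the Bregman proximal gradient method of Brice\~no-Arias and
Le~Treust for linear optimization under an entropic constraint, which
includes the Blahut--Arimoto algorithm for rate-distortion problems. Its
known error bound is $O(1/n)$, and no better order holds uniformly in the
costs. We show that this bound is unstable. Start from arbitrary data and add
to the cost of each of the $m$ output actions an independent random term with
density at most $\phi\ge1$. Set $\kappa=\phi m$ and let $\pmin$ be the
smallest probability of a state. Up to logarithmic factors, the unmodified
method then has expected error $O(\kappa/(\pmin n^2))$. With any fixed
probability less than one, it converges linearly after
$\kappa^{3/2}/\pmin$ iterations, with time constant $\kappa$, again up to
logarithmic factors. None of these bounds depends on the costs. Examples show
that the exponents of $n$, $\kappa$, and $\pmin$ cannot be improved.
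\end{abstract}

\noindent\textbf{Keywords:} Bregman proximal gradient method $\cdot$
Blahut--Arimoto algorithm $\cdot$ smoothed analysis $\cdot$ convergence rate

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 90C25 $\cdot$ 65K05
$\cdot$ 94A34

\section{Introduction}

This paper deals with the speed of an entropic fixed point method for
minimizing a linear cost under an information constraint. Such problems occur
in \emph{rate-distortion} theory \cite{Blahut,Csiszar}, in \emph{repeated
games} \cite{GHN}, and in \emph{rational inattention} \cite{MM}. The method
extends the algorithm of Blahut and Arimoto \cite{Arimoto,Blahut}. On
marginal distributions it coincides with Cover's algorithm for
\emph{log-optimal portfolios} \cite{Cover}.

Brice\~no-Arias and Le~Treust \cite[Theorem~3.1]{BL} treat it as a Bregman
proximal gradient method \cite{BBT}. They prove that the iterates converge and
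that the error in values is $O(1/n)$. Bounds of the same order appear in
\cite{ChuLi,HSF}, and this order is optimal for general convex functions that
are smooth relative to the entropy \cite{AO}. Faster convergence is known
under nondegeneracy conditions: see \cite{Nakagawa,Yu} for channel capacity,
\cite{Wang} for a rate governed by a spectral gap, and \cite{AIMM,ChenSo} for
entropic Bregman methods. The constants in those results depend on the
instance and on its unknown solution, and convergence slows down near
degenerate instances \cite{Agmon}.

Our aim is to improve the order $1/n$ with constants that remain independent
of the costs. This is impossible in the worst case, so we use the smoothed
analysis of Spielman and Teng \cite{ST}, in the bounded density model of Beier
and V\"ocking \cite{BV}. The data are arbitrary, and the cost of each of the
$m$ output actions is shifted by an independent random variable with density
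at most $\phi\ge1$. Set $\kappa=\phi m$, let $\pmin$ be the smallest
probability of a state, and let $\widetilde O$ hide logarithmic factors. Our
main result, Theorem~\ref{t:main}, states that the same recurrence satisfies
\[
\E\big[F(q^n)-\min F\big]=\widetilde O\Big(\frac{\kappa}{\pmin n^2}\Big).
\]
It also states that, with probability at least $1-\delta$, every accuracy
$\varepsilon\in\left]0,1\right[$ is reached within
\[
\widetilde O\Big(\frac{(\kappa/\delta)^{3/2}}{\pmin}\Big)
+\widetilde O\Big(\frac{\kappa}{\delta}\Big)\ln\frac1\varepsilon
\]
iterations, where the hidden factors do not involve $\varepsilon$. The count
given by \cite{BL} is $O(1/\varepsilon)$. We also obtain rates for the
iterates, for which \cite{BL} gives none, and lower bounds that match the
exponents of $n$, $\kappa$, and $\pmin$. We know of no earlier smoothed
analysis of the Blahut--Arimoto algorithm.

The main difficulty is global. A coordinate that is positive at the solution
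can first be driven exponentially close to zero, and its recovery can take
much longer than the local rate suggests. We control this effect by a second
Lyapunov inequality, Proposition~\ref{p:lyap}, which holds for all data.

Section~\ref{s:mot} describes the problem and the perturbation model, and
Section~\ref{s:pre} collects preliminary facts. In Section~\ref{s:det} we prove
deterministic rates under a growth condition. In Section~\ref{s:ran} we
estimate the growth constant of a perturbed problem and deduce the main
theorem. Section~\ref{s:low} contains the lower bounds.

\section{Motivation}\label{s:mot}

We write $\Delta(I)$ for the simplex over a finite set $I$ and
$D(u,t)=\sum_iu_i\ln(u_i/t_i)$ for the Kullback--Leibler divergence, with
$0\ln0=0$.

\begin{problem}\label{prob}
Let $A$, $B$, and $S$ be nonempty finite sets and let $p\in\Delta(S)$ have
positive entries. For every $s\in S$, let
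$\varnothing\ne\Xi_s\subset A\times B$ and let
$(\gamma^s_{ab})_{(a,b)\in\Xi_s}$ be real numbers. Set
$\Delta_\Xi=\prod_{s}\Delta(\Xi_s)$ and
$(Tq)_b=\sum_sp_s\sum_{a:(a,b)\in\Xi_s}q^s_{ab}$. We seek
\[
v=\min_{q\in\Delta_\Xi}F(q),\qquad
F(q)=\sum_{s\in S}p_s\sum_{(a,b)\in\Xi_s}q^s_{ab}
\Big(\gamma^s_{ab}+\ln\frac{q^s_{ab}}{(Tq)_b}\Big).
\]
\end{problem}

This is problem $(P_\Xi)$ of \cite{BL}, with $\gamma^s_{ab}=\eta
d^s_{ab}/p_s$ in the notation used there. If $\Xi_s=A\times B$ and
$\gamma=c/\lambda$, then $\lambda F$ is the Lagrangian, at the multiplier
$\lambda>0$, for minimizing the expected cost $c$ under the entropic
constraint of \cite{GHN}. We discard every $b\in B$ that occurs in no $\Xi_s$.

Define $K_{sb}=\sum_{a:(a,b)\in\Xi_s}e^{-\gamma^s_{ab}}$. This nonnegative
matrix has no zero row and no zero column. Given $q^0\in\Delta_\Xi$ with
positive entries, the method is
\begin{equation}\label{e:alg}
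(\forall n\in\NN)\quad t^n=Tq^n,\quad q^{n+1}=Q(t^n),
\qquad\text{where}\quad Q(t)^s_{ab}=\frac{t_be^{-\gamma^s_{ab}}}{(Kt)_s}.
\end{equation}
Set $\DD(q,q')=\sum_sp_sD(q^s,q'^s)$. The estimate in
\cite[Theorem~3.1]{BL} is $F(q^n)-v\le\DD(\oq,q^0)/n$ for every solution
$\oq$. Throughout the paper,
\[
m=|B|,\qquad\pmin=\min_sp_s,\qquad L=1+\max_b\ln(1/t^0_b),\qquad
\Lambda_n=L+\ln n .
\]
We have $L\ge1+\ln m$, with equality when $t^0$ is uniform.

In the \emph{perturbed problem}, $\gamma^s_{ab}$ is replaced by
$\gamma^s_{ab}+\xi_b$, where
\begin{equation}\label{e:H}\tag{$H_\phi$}
(\xi_b)_{b\in B}\ \text{are independent, with densities bounded by }
\phi\ge1.
\end{equation}
We set $\kappa=\phi m$. In the game of \cite{GHN}, $\xi_b$ is a random charge
on action $b$ of the second player, for instance uniform on an interval of
length $1/\phi$. It is drawn once, before \eqref{e:alg} is run. As usual in
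smoothed analysis, errors refer to the perturbed problem. Gaussian
perturbations of all the costs are covered by Corollary~\ref{c:gauss}.

\section{Preliminaries and reduction to marginals}\label{s:pre}

For $t\in\Delta(B)$, set $f(t)=-\sum_sp_s\ln(Kt)_s\in\left]-\infty,
+\infty\right]$. For $t\in\dom f$, set $r_b(t)=\sum_sp_sK_{sb}/(Kt)_s$. Then
$\sum_bt_br_b(t)=1$, and \eqref{e:alg} gives
\begin{equation}\label{e:marg}
(\forall n\in\NN)(\forall b\in B)\quad t^{n+1}_b=t^n_b\,r_b(t^n)>0.
\end{equation}
We write $E_n=f(t^n)-v$. The first proposition is classical
\cite{Csiszar,CT}.

\begin{proposition}\label{p:basic}
Let $\oq$ solve Problem~\ref{prob}, and set $\ot=T\oq$ and $D_n=D(\ot,t^n)$.
\begin{enumerate}
\item We have $\min f=f(\ot)=v$ and $\oq=Q(\ot)$.
\item For every $n\in\NN$, $E_{n+1}\le F(q^{n+1})-v\le E_n$ and
$D_{n+1}\le\DD(\oq,q^{n+1})=D_n-E_n$.
\item We have $\sum_nE_n\le D_0\le L$ and $E_n\le L/(n+1)$.
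\end{enumerate}
\end{proposition}

\begin{proof}
Expanding the logarithms gives, for $q\in\Delta_\Xi$ and $t\in\dom f$,
\begin{equation}\label{e:id}
F(q)+D(Tq,t)=f(t)+\DD(q,Q(t)).
\end{equation}
Taking $t=Tq$ shows that $F(q)\ge f(Tq)$, with equality only if $q=Q(Tq)$.
Taking $q=Q(t)$ shows that $F(Q(t))\le f(t)$. This proves 1 and the first part
of 2. The second part follows from \eqref{e:id} at $(\oq,t^n)$ and the log-sum
inequality. Summing it and using the monotonicity of $(E_n)$ gives 3.
\end{proof}

Set $\chi(y)=y-\ln(1+y)$ for $y>-1$. Since $\chi'(y)=y/(1+y)$,
\begin{equation}\label{e:chi}
\chi(y)\ge\frac{y^2}{2\max\{1,1+y\}}.
\end{equation}

\begin{proposition}\label{p:f}
Let $u\in\dom f$.
\begin{enumerate}
\item For every $t\in\dom f$,
\[
f(t)-f(u)=\sum_sp_s\,\chi\Big(\frac{(Kt)_s}{(Ku)_s}-1\Big)
+\sum_bt_b\big(1-r_b(u)\big).
\]
\item If $r_b(u)\ge1+\sigma$ for some $b\in B$ and
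$\sigma\in\left]0,1\right]$, then $f(u)-v\ge\pmin\sigma^2/16$.
\item The point $u$ minimizes $f$ if and only if $r_b(u)\le1$ for every $b$.
In that case $r_b(u)=1$ whenever $u_b>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1: Use $\sum_sp_s(Kt)_s/(Ku)_s=\sum_bt_br_b(u)$.

2: Set $X_s=(1+\sigma)K_{sb}/(r_b(u)(Ku)_s)$. Then $\sum_sp_sX_s=1+\sigma$
and $0\le X_s\le2/\pmin$, so $\sum_sp_s(X_s-1)^2\le4/\pmin$. Let
$\epsilon=\pmin\sigma/8$ and let $\mathbf e_b$ be the vertex $b$ of
$\Delta(B)$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
f(u)-f\big((1-\epsilon)u+\epsilon\mathbf e_b\big)
\ge\sum_sp_s\ln\big(1+\epsilon(X_s-1)\big)
\ge\epsilon\sigma-\frac{4\epsilon^2}{\pmin}=\frac{\pmin\sigma^2}{16}.
\]

3: Combine 1, 2, and $\sum_bu_br_b(u)=1$.
\end{proof}

\section{Convergence under a growth condition}\label{s:det}

This section is deterministic. Fix a solution $\oq$ and keep the notation of
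Proposition~\ref{p:basic}. We measure the distance to $\ot$ by
\[
h(t)=\sum_bh_b(t),\qquad h_b(t)=\frac{(t_b-\ot_b)^2}{\max\{t_b,\ot_b\}},
\]
with $0/0=0$. This function is comparable to the squared Hellinger distance,
and $h\le2$. We need two elementary inequalities, valid for $t_b>0$:
\begin{gather}
|t_b-\ot_b|\le h_b(t)+\sqrt{\ot_bh_b(t)},\label{e:h1}\\
\ot_b\ln(\ot_b/t_b)-\ot_b+t_b\le\big(1+\ln^+(\ot_b/t_b)\big)h_b(t).
\label{e:h2}
\end{gather}
The first holds because $d=|t_b-\ot_b|$ satisfies $d^2\le h_b(t)(\ot_b+d)$.
The second follows from $\ln z\le z-1$ if $t_b\ge\ot_b$. If
$z=t_b/\ot_b<1$, it is equivalent to $-z\ln z\le1-z$. The left sides of
\eqref{e:h2} are nonnegative and add up to $D(\ot,t)$.

Equip $\R^S$ with the scalar product $\scal{x}{y}=\sum_sp_sx_sy_s$ and its
norm. Define
\[
W_b=\Big(\frac{K_{sb}}{(K\ot)_s}\Big)_{s\in S},\quad\rho_b=r_b(\ot),\quad
y^n=\sum_bt^n_bW_b-\mathbf1,\quad Y^n=\sum_{k<n}y^k.
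\]
By Proposition~\ref{p:f}, $\scal{W_b}{\mathbf1}=\rho_b\in\left]0,1\right]$,
and $\rho_b=1$ if $\ot_b>0$. Moreover $\sum_b\ot_bW_b=\mathbf1$ and
\begin{equation}\label{e:W}
0\le W_b\le\frac1\pmin,\qquad\|W_b\|^2\le\frac1\pmin,\qquad
\sum_sp_s\chi(y^n_s)\le E_n.
\end{equation}
The next lemma shows that $\ln t^n$ is an affine function of $(n,Y^n)$, up to
a remainder that stays bounded for all time.

\begin{lemma}\label{l:R}
Define $R^n_b$ by
\begin{equation}\label{e:R}
\ln t^n_b=\ln t^0_b+n\ln\rho_b-\frac{\scal{W_b}{Y^n}}{\rho_b}+R^n_b.
\end{equation}
Then $0\le R^n_b\le4L/\pmin$ and $\sum_b\ot_bR^n_b\le L$.
\end{lemma}

\begin{proof}
Let $\E_b$ denote the mean under the probability vector
$(p_s(W_b)_s/\rho_b)_{s\in S}$, and set $x_s=\ln(1+y^k_s)$. By
\eqref{e:marg}, $t^{k+1}_b/t^k_b=\rho_b\E_be^{-x}$. Hence
\[
R^{k+1}_b-R^k_b=\ln\E_be^{-(x-\E_bx)}+\E_b\chi(y^k).
\]
Both terms are nonnegative. By \eqref{e:W},
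$e^{x_s}-1-x_s=\chi(y^k_s)\le\epsilon:=E_k/\pmin$. Now $e^x-1-x$ is at least
$x^2/2$ for $x\ge0$ and at least $x^2/(2+|x|)$ for $x\le0$. Therefore every
$x_s$ lies in $[-\epsilon-\sqrt{2\epsilon},\sqrt{2\epsilon}]$, an interval of
length $\omega=\epsilon+2\sqrt{2\epsilon}$.

The first term is at most $\omega$, and at most $\omega^2/8$ by Hoeffding's
lemma. If $\epsilon\ge2$, then $\omega\le3\epsilon$. If $\epsilon\le2$, then
$\omega\le3\sqrt{2\epsilon}$ and $\omega^2/8\le3\epsilon$. So the increment
lies in $[0,4E_k/\pmin]$, and the first claim follows from $R^0_b=0$ and
$\sum_kE_k\le L$.

Finally, $\scal{\mathbf1}{y^k}=\sum_b\rho_bt^k_b-1\le0$. Thus \eqref{e:R}
gives $\sum_b\ot_bR^n_b=D_0-D_n+\scal{\mathbf1}{Y^n}\le L$.
\end{proof}

Proposition~\ref{p:basic} bounds the sum of the errors by a divergence. We now
bound the sum of the divergences in terms of $h$, which stays bounded when
coordinates approach zero. The use of $\|Y^n\|^2$ is suggested by the known
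interpretation of Bregman iterations for least squares as gradient descent on
a dual problem \cite{Yin}.

\begin{proposition}\label{p:lyap}
Let $N\ge1$ and set $M=6\Lambda_N/\pmin$. Then
\[
\sum_{n<N}D_n+\frac12\|Y^N\|^2\le
M+\sum_{n<N}\Big(Mh(t^n)+\sqrt{3LMh(t^n)}\Big).
\]
\end{proposition}

\begin{proof}
Multiply \eqref{e:R} by $d_b=\rho_b(t^n_b-\ot_b)=\rho_bt^n_b-\ot_b$ and sum
over $b$. Since $d_b\ln\rho_b\le0$,
\begin{equation}\label{e:mult}
\sum_bd_b\ln t^n_b+\scal{y^n}{Y^n}\le\sum_bd_b\big(\ln t^0_b+R^n_b\big).
\end{equation}
Set $\widetilde t_b=\max\{\ot_b,1/(mN)\}$. From $\ln z\le z-1$ we get
$\sum_bt^n_b\ln(\widetilde t_b/t^n_b)\le1/N$. As $\rho_b\le1$ and
$\ot_b\le\widetilde t_b$, it follows that
\[
\sum_bd_b\ln t^n_b\ge\sum_b(t^n_b-\ot_b)\ln t^n_b
\ge D_n+\sum_b(t^n_b-\ot_b)\ln\widetilde t_b-\frac1N.
\]
Let $G_b=R^n_b+\ln(1/t^0_b)+\ln(1/\widetilde t_b)$. By Lemma~\ref{l:R} and
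$\sum_b\ot_b\ln(1/\ot_b)\le\ln m\le L$, we have $0\le G_b\le M$ and
$\sum_b\ot_bG_b\le3L$. Hence $\sum_b\ot_bG_b^2\le3LM$. Now \eqref{e:mult},
\eqref{e:h1}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:step}
D_n+\scal{y^n}{Y^n}\le\frac1N+\sum_b|t^n_b-\ot_b|G_b
\le\frac1N+Mh(t^n)+\sqrt{3LMh(t^n)}.
\end{equation}
On the other hand, $1+y^n_s\le1/\pmin$, so \eqref{e:chi} and \eqref{e:W} give
$\|y^n\|^2/2\le E_n/\pmin$. Therefore
\[
\sum_{n<N}\scal{y^n}{Y^n}=\frac12\|Y^N\|^2-\frac12\sum_{n<N}\|y^n\|^2
\ge\frac12\|Y^N\|^2-\frac L\pmin.
\]
We conclude by summing \eqref{e:step} and using $1+L/\pmin\le M$.
\end{proof}

\begin{theorem}\label{t:det}
Suppose that $H\ge1$ satisfies
\begin{equation}\label{e:G}\tag{$G$}
(\forall q\in\Delta_\Xi)\quad h(Tq)\le H\,(F(q)-v).
\end{equation}
\begin{enumerate}
\item For every $n\ge1$,
\[
F(q^n)-v\le\frac{156\,H\Lambda_n^3}{\pmin n^2}\qquad\text{and}\qquad
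\DD(\oq,q^n)\le\frac{78\,H\Lambda_n^3}{\pmin n}.
\]
\item Let $\tau$ be the smallest positive coordinate of $\ot$, and set
$\ell_0=L+\ln(H/(\pmin\tau))$ and
$n_0=\lceil2000\,H^{3/2}\ell_0^{5/2}/\pmin\rceil$. Then
\[
(\forall n>n_0)\quad F(q^n)-v+\DD(\oq,q^n)\le e^{-(n-n_0)/(3H)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1: Fix $N\ge1$ and set $\Sigma=\sum_{n<N}D_n$. By Proposition~\ref{p:basic},
$D_k\ge\sum_{n\ge k}E_n$, so $\Sigma\ge\sum_{n<N}(n+1)E_n$. The
Cauchy--Schwarz inequality then gives
$\sum_{n<N}\sqrt{E_n}\le\sqrt{\Lambda_N\Sigma}$. We have $h(t^0)\le2$, and
\eqref{e:G} gives $h(t^n)\le HE_{n-1}$ for $n\ge1$. Thus
\[
\sum_{n<N}h(t^n)\le3HL,\qquad
\sum_{n<N}\sqrt{h(t^n)}\le\sqrt2+\sqrt{H\Lambda_N\Sigma}.
\]
Since $6L\le M$, Proposition~\ref{p:lyap} yields
\[
\Sigma+\tfrac12\|Y^N\|^2\le5HLM+\sqrt{3HLM\Lambda_N\Sigma}
\le5HLM+\tfrac32HLM\Lambda_N+\tfrac12\Sigma.
\]
Consequently,
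\begin{equation}\label{e:Sigma}
\Sigma+\|Y^N\|^2\le78\,H\Lambda_N^3/\pmin.
\end{equation}
By monotonicity, $F(q^N)-v\le E_{N-1}\le2\Sigma/N^2$ and
$\DD(\oq,q^N)\le D_{N-1}\le\Sigma/N$.

2: Let $1\le n\le n_0$ and $\ot_b>0$. From Lemma~\ref{l:R}, \eqref{e:W}, and
\eqref{e:Sigma},
\[
1+\ln(1/t^n_b)\le L+\|W_b\|\,\|Y^n\|\le10\sqrt{H\Lambda_{n_0}^3}\big/\pmin.
\]
Set $\Gamma=10(H\Lambda_{n_0})^{3/2}/\pmin$. Then \eqref{e:h2} and
\eqref{e:G} give $D_n\le\Gamma E_{n-1}\le\Gamma(D_{n-1}-D_n)$, whence
$D_{n_0}\le Le^{-n_0/(2\Gamma)}$. We have
$\Lambda_{n_0}\le(4+\ln4000)\ell_0\le13\ell_0$. So
$n_0/(2\Gamma)\ge2\ell_0\ge\ln(4L/\tau)$, and $D_n\le\tau/4$ for every
$n\ge n_0$.

For such $n$ we have $t^n_b\ge\ot_b/e$ for every $b$, since otherwise the left
side of \eqref{e:h2} would exceed $\tau/e$. Hence
$D_n\le2h(t^n)\le2H(D_{n-1}-D_n)$, which gives $D_n\le e^{-1/(3H)}D_{n-1}$.
For $n>n_0$, Proposition~\ref{p:basic} now yields
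\[
F(q^n)-v+\DD(\oq,q^n)\le D_{n-1}\le\tfrac14e^{-(n-1-n_0)/(3H)}
\le e^{-(n-n_0)/(3H)}.\qedhere
\]
\end{proof}

\section{Randomly perturbed costs}\label{s:ran}

From now on, $F$, $K$, $f$, $v$, and the iterates refer to the perturbed
problem. For semialgebraic convex programs, generic linear perturbations are
known to produce quadratic growth \cite{BDL}. We need a quantitative statement
of this type for the distance $h$. As in the isolation lemma \cite{BV,MVV}, we
vary one cost while the others are frozen.

\begin{proposition}\label{p:growth}
Under \eqref{e:H}, the perturbed problem almost surely has a unique solution.
There is a random variable $H\ge1$ such that, almost surely, \eqref{e:G} holds
and $\tau\ge\pmin/(8H)$, and
\begin{equation}\label{e:tail}
(\forall\zeta\ge1)\quad
\E\min\{H,\zeta\}\le50\,\kappa\ln^2(e\zeta/\pmin).
\end{equation}
\end{proposition}

\begin{proof}
Fix $b\in B$ and $(\xi_{b'})_{b'\ne b}$. Let $\psi(\alpha)$ be the optimal
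value when $\xi_b=\alpha$. It is a minimum of affine functions of $\alpha$
with slopes $(Tq)_b$. So $\psi$ is concave, and its right derivative $x$ is
nonincreasing with values in $[0,1]$. If $x$ is continuous at $\xi_b$, every
solution satisfies $(T\oq)_b=x(\xi_b)$.

\emph{Step 1: a threshold.} We claim that, for some
$\alpha^*\in\left]-\infty,+\infty\right]$,
\begin{equation}\label{e:thr}
x(\alpha)=0\ \text{ if }\alpha\ge\alpha^*,\qquad
x(\alpha)\ge\frac{\pmin}{16}\min\{1,\alpha^*-\alpha\}\ \text{ if }
\alpha<\alpha^*.
\end{equation}
If some row of $K$ vanishes outside column $b$, then $(Tq)_b\ge\pmin$ for
every $q$, and we take $\alpha^*=+\infty$.

Otherwise, let $u$ minimize $f$ on $\{t\in\Delta(B)\mid t_b=0\}$. Then
$u\in\dom f$, and neither $u$ nor $f(u)$ depends on $\alpha$. Define
$\alpha^*$ by $r_b(u)=e^{\alpha^*-\alpha}$. Proposition~\ref{p:f}(3), applied
without column $b$ and then with it, shows that $\psi(\alpha)=f(u)$ for
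$\alpha\ge\alpha^*$. For $\sigma\in\left]0,1\right]$,
Proposition~\ref{p:f}(2) and concavity give
\[
\pmin\sigma^2/16\le\psi(\alpha^*)-\psi(\alpha^*-\sigma)
\le\sigma\,x(\alpha^*-\sigma).
\]
Since $x$ is nonincreasing, \eqref{e:thr} follows.

\emph{Step 2: regular values.} For $\theta\in\left]0,1\right]$, call $\alpha$
\emph{$\theta$-regular} if $|\alpha-\alpha^*|\ge2\theta$ and
\begin{equation}\label{e:reg}
(\forall w\in[-\theta,\theta])\quad
|x(\alpha+w)-x(\alpha)|\le x(\alpha)|w|/\theta.
\end{equation}
This property is preserved when $\theta$ decreases. Every
$\alpha\ge\alpha^*+2\theta$ has it. To treat $\alpha\le\alpha^*-2\theta$, set
$g=-\ln\max\{x,\pmin\theta/16\}$. This function is nondecreasing, with values
in $[0,J]$ for $J=\ln(16/(\pmin\theta))$. By \eqref{e:thr}, it equals $-\ln x$
on $[\alpha-\theta,\alpha+\theta]$. So \eqref{e:reg} holds unless
$|g(\alpha+w)-g(\alpha)|>|w|/(2\theta)$ for some $w$.

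In that case $\alpha$ lies in an open interval $I$ whose Stieltjes measure
satisfies $dg(I)>|I|/(2\theta)$. We use the covering argument of the
Hardy--Littlewood maximal inequality. A compact subset of the union of these
intervals has a finite subcover in which no point is covered three times. The
union therefore has length at most $4\theta J$. Adding the interval around
$\alpha^*$ and using \eqref{e:H}, we get
\begin{equation}\label{e:prob}
\PP(\xi_b\text{ is not $\theta$-regular})\le4\phi\theta(1+J)
\le4\phi\theta\ln\frac{44}{\pmin\theta}.
\end{equation}

\emph{Step 3: growth.} By \eqref{e:prob}, almost surely there is, for every
$b$, a largest $\theta_b\in\{1,\frac12,\frac14,\dots\}$ such that $\xi_b$ is
$\theta_b$-regular. Then $\ot_b=x(\xi_b)$ is the same for all solutions, so
$\oq=Q(\ot)$ is unique. Let $q\in\Delta_\Xi$, $t=Tq$, and $|w|\le\theta_b$.
Integrating \eqref{e:reg} gives
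\[
F(q)+wt_b\ge\psi(\xi_b+w)\ge v+w\ot_b-\frac{\ot_bw^2}{2\theta_b}.
\]
The choice $w=\theta_b(\ot_b-t_b)/\max\{t_b,\ot_b\}$ yields
$F(q)-v\ge\theta_bh_b(t)/2$. Thus \eqref{e:G} holds with
$H=\sum_b2/\theta_b$. If $\ot_b>0$, then \eqref{e:thr} gives
$\ot_b\ge\pmin\theta_b/16\ge\pmin/(8H)$. Finally,
\[
\E\min\{\theta_b^{-1},\zeta\}
\le1+\sum_{j\ge0,\ 2^j<\zeta}2^j\,\PP(\theta_b<2^{-j})
\le1+4\phi(1+\log_2\zeta)\ln\frac{44\zeta}{\pmin}
\le25\phi\ln^2\frac{e\zeta}{\pmin}.
\]
Summing over $b$ proves \eqref{e:tail}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Take any data
in Problem~\ref{prob} and any $q^0\in\Delta_\Xi$ with positive entries.
Perturb the costs according to \eqref{e:H}, let $\oq$ be the almost surely
unique solution, and let $(q^n)_{n\in\NN}$ be generated by \eqref{e:alg}.
\begin{enumerate}
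\item For every $n\ge1$,
\[
\E\big[F(q^n)-v\big]\le\frac{C\kappa(L+\ln n)^5}{\pmin\,n^2}
\qquad\text{and}\qquad
\E\,\DD(\oq,q^n)\le\frac{C\kappa(L+\ln n)^5}{\pmin\,n}.
\]
\item Let $\delta\in\left]0,1\right[$ and
$\ell=L+\ln(\kappa/(\delta\pmin))$. With probability at least $1-\delta$, both
of the following hold.
\begin{enumerate}
\item For every $n\ge1$,
\[
F(q^n)-v\le\frac{C\kappa\ell^2(L+\ln n)^3}{\delta\,\pmin\,n^2}.
\]
\item For every $n\ge C(\kappa/\delta)^{3/2}\ell^6/\pmin$,
\[
F(q^n)-v+\DD(\oq,q^n)\le\exp\Big(-\frac{\delta\,n}{C\kappa\ell^2}\Big).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
1: Proposition~\ref{p:basic} gives $F(q^n)-v\le L/n$ and $\DD(\oq,q^n)\le L$,
which suffices if $n\le1/\pmin$. Suppose that $n>1/\pmin$, and let $H$ be as in
Proposition~\ref{p:growth}. Using these two bounds when $H>n$ and
Theorem~\ref{t:det}(1) otherwise, we obtain
\[
F(q^n)-v\le\frac{156\Lambda_n^3}{\pmin n^2}\min\{H,n\},\qquad
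\DD(\oq,q^n)\le\frac{78\Lambda_n^3}{\pmin n}\min\{H,n\}.
\]
The claim follows from \eqref{e:tail} and $\ln(en/\pmin)\le2\Lambda_n$.

2: Set $\zeta=10^4\kappa\ell^2/\delta$. Then $\ln(e\zeta/\pmin)\le13\ell$, so
\eqref{e:tail} and Markov's inequality give $\PP(H\ge\zeta)\le\delta$. If
$H<\zeta$, then \eqref{e:G} holds with the constant $\zeta$, and
$\tau\ge\pmin/(8\zeta)$. Apply Theorem~\ref{t:det} with this constant. Its
first part gives (a). In its second part, $\ell_0$ is at most an absolute
multiple of $\ell$, and $n-n_0\ge n/2$ for $n\ge2n_0$. This gives (b).
\end{proof}

\begin{corollary}\label{c:gauss}
Let $\Xi_s=A\times B$ for every $s$, and fix a multiplier $\lambda>0$. Suppose
that $\gamma=c/\lambda$, where the costs $c^s_{ab}$ are independent Gaussian
variables with arbitrary means and common standard deviation $\sigma>0$. Then
the conclusions of Theorem~\ref{t:main} hold with
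$\kappa=|B|\big(1+\lambda\sqrt{|A||S|}/\sigma\big)$.
\end{corollary}

\begin{proof}
Let $\xi_b$ be the average of $\gamma^s_{ab}$ over $(a,s)$. These variables
are independent and Gaussian, with variance $\sigma^2/(\lambda^2|A||S|)$. They
are also independent of the array $(\gamma^s_{ab}-\xi_b)$. Condition on this
array and apply Theorem~\ref{t:main}, whose bounds do not depend on it.
\end{proof}

\section{Optimality of the estimates}\label{s:low}

In both examples, each $q^{0,s}$ is uniform on $\Xi_s$.

\subsection{A single state}

Let $|S|=1$, $\Xi_s=A\times B$, and $m\ge2$, with zero unperturbed costs. Then
$t^n_b$ is proportional to $e^{-n\xi_b}$. Let $b^*$ minimize $\xi_b$, and let
$g$ be the difference between the two smallest values of $\xi$. If $g\le1$,
\begin{equation}\label{e:one}
F(q^n)-v\ge-\ln\sum_bt^n_be^{\xi_{b^*}-\xi_b}
\ge(1-t^n_{b^*})(1-e^{-g})\ge\tfrac14\,g\,e^{-ng}.
\end{equation}
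The deterministic choice $g=1/n$ shows that the order $1/n$ is optimal in the
worst case. For random costs, the example shows that the order $n^{-2}$ and
the linear rate $\delta/\kappa$ in Theorem~\ref{t:main} are optimal.

\begin{proposition}
Let the $\xi_b$ be independent and exponential with rate $\phi\ge1$.
\begin{enumerate}
\item For every $n\ge\kappa$, $\E[F(q^n)-v]\ge\kappa/(240n^2)$.
\item Let $0<\delta\le1/11$. With probability at least $\delta$,
$F(q^n)-v\ge(\delta/\kappa)e^{-11\delta n/\kappa}$ for every $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The gap $g$ is exponential with rate $\phi(m-1)\in[\kappa/2,\kappa]$. For
$\zeta\ge\kappa$, the event $1/(2\zeta)\le g\le1/\zeta$ therefore has
probability at least $\kappa/(11\zeta)$. On this event, \eqref{e:one} gives
$F(q^n)-v\ge e^{-n/\zeta}/(8\zeta)$. Take $\zeta=n$ for 1 and
$\zeta=\kappa/(11\delta)$ for 2.
\end{proof}

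\subsection{Five states and a long transient}

The second example shows that the factor $\kappa/\pmin$ and the waiting time
$\kappa^{3/2}/\pmin$ are both needed.

\begin{theorem}\label{t:low}
There is an absolute constant $c_0>0$ with the following property. Let $m$ be
a positive multiple of $6$, let $\phi\ge1$ and $\kappa=\phi m$, and let
$\pi\in\R$ and $n\in\NN$ satisfy
\[
\frac{30}{\kappa}\le\pi\le\frac{c_0}{\ln\kappa},\qquad
\frac{\kappa}{\pi}\le n\le\frac{c_0\kappa^{3/2}}{\pi}.
\]
Then there are data with $|S|=5$, $|B|=m$, $\pmin=\pi$, and
$L\le1+2\ln\kappa$ such that, for independent $\xi_b$ uniform on $[0,1/\phi]$,
\[
\PP\Big(F(q^n)-v\ge\frac{c_0\,\kappa}{\pmin\,n^2}\Big)\ge\frac13.
\]
\end{theorem}

\begin{proof}
The hypotheses imply $\kappa\ge c_0^{-2}$. By taking $c_0$ small, we may thus
assume that $\kappa$ and $1/\pi$ exceed any given absolute constant. Set
$c_1=10^{-7}$, $c_2=10^{-6}c_1$, and
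\[
\sigma=\frac{30}{\kappa},\qquad\alpha=\sqrt\sigma,\qquad
\beta=\frac{c_2}{24\pi\alpha n}.
\]
For small $c_0$ we have $\sigma\le\pi$, $2\sigma\le\beta\le c_2$, and
$\ln m\le c_1/\pi$.

Let $S=\{0,\dots,4\}$ and $p=(1-4\pi,\pi,\pi,\pi,\pi)$. Split $B$ into six
groups $B_1,\dots,B_6$ of equal size. For $b\in B_j$, let column $b$ of $K$ be
$e^{-\xi_b}w_j$, where
\begin{align*}
w_1&=(1,0,0,0,0),&w_2&=e^{-1000\pi}(1,1000\pi,0,0,0),\\
w_3&=e^{-2\sigma}(0,1,1,1+\alpha,1-\alpha),&w_4&=(0,2,0,1,1),\\
w_5&=(0,0,2,1,1),&w_6&=e^{\beta}(0,1,1,\tfrac32,\tfrac12).
\end{align*}
To obtain this matrix, put $(a,b)$ in $\Xi_s$ when $(w_j)_s>0$, with
unperturbed cost $\ln(|A|/(w_j)_s)$.

Write $t(B_j)=\sum_{b\in B_j}t_b$, $T^k_j=t^k(B_j)$, $z^k=Kt^k$, and
$Z_j(k)=\sum_{b\in B_j}e^{-k\xi_b}$. The vector $t^0$ is constant on each
group, and its entries are at least $\pi/m$. So $L\le1+2\ln\kappa$. Comparing
the supports of the $w_j$ gives $T^0_1\le T^0_2$ and
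$T^0_4,T^0_5,T^0_6\le T^0_3$. The last four groups are not used in state $0$.
Hence, for every $k$,
\begin{equation}\label{e:small}
T^k_3+\dots+T^k_6\le4\pi,\qquad z^k_2\le8\pi,\qquad
z^k_2/2\le z^k_4\le z^k_3\le8\pi.
\end{equation}

Set $n_1=\lceil1/(1000\pi)\rceil$ and $n_2=\lfloor c_1/(\pi\sigma)\rfloor$. We
work on the event that each group contains some $b$ with $\xi_b\le\sigma$, and
that $Z_2(k)\ge Z_1(k)$ for at least half of the indices $k<n_1$. By the
symmetry between $Z_1$ and $Z_2$, this event has probability at least
$1/2-6e^{-5}>1/3$. On it, $e^{-k\sigma}\le Z_j(k)\le m$.

\emph{Step 1: the group $B_6$ is needed.} Let $u$ minimize $f$ subject to
$u(B_6)=0$. Set $\omega_s=p_s/(Ku)_s$ and $\Omega=\omega_1+\dots+\omega_4$,
and denote the standard scalar product by a dot. For $j\le5$,
Proposition~\ref{p:f}(3) gives $w_j\cdot\omega\le e^\sigma$, and also
$w_j\cdot\omega\ge1$ if $u(B_j)>0$. In particular, $\omega_0\le e^\sigma$,
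$\omega_1\le e^\sigma/2$, and $\Omega=(w_4+w_5)\cdot\omega/2\le e^\sigma$.
Since $\omega_3\le\omega_4$, we get
\[
w_2\cdot\omega\le e^{\sigma-500\pi}\le1-\pi,\qquad
w_3\cdot\omega\le e^{-2\sigma}\Omega<1.
\]
Thus $u(B_2)=u(B_3)=0$ and $\omega_3=\omega_4$. States $1$ and $2$ then force
$u(B_4)>0$ and $u(B_5)>0$, so $\Omega\ge1$. As
$w_6\cdot\omega=e^\beta\Omega$, the largest $r_b(u)$ over $b\in B_6$ lies in
$[1+\beta/2,1+2\beta]$. Parts 1 and 2 of Proposition~\ref{p:f} now give
\begin{equation}\label{e:gap}
(\forall k\in\NN)\quad E_k\ge\frac{\pi\beta^2}{64}
+\pi\sum_{s=1}^4\chi\Big(\frac{z^k_s}{(Ku)_s}-1\Big)+\pi T^k_2-2\beta T^k_6.
\end{equation}
Let $k\ge n_2/2$. For large $\kappa$, both $E_k\le L/k$ and
$2\beta T^k_6\le8\pi\beta$ are at most $10^{-5}\pi$. Since $(Ku)_s\ge\pi/2$
for $s\ge1$, \eqref{e:gap} and \eqref{e:chi} imply
\begin{equation}\label{e:late}
(\forall k\ge n_2/2)\quad z^k_1,\dots,z^k_4\ge\pi/4\quad\text{and}\quad
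1000\,T^k_2\le1/8.
\end{equation}

\emph{Step 2: ratios between groups.} Set $\omega^k_s=p_s/z^k_s$,
$\Omega^k=\omega^k_1+\dots+\omega^k_4$, and
\[
\mu_k=\frac{\omega^k_2-\omega^k_1}{\Omega^k}\in\left]-1,1\right[,\qquad
\nu_k=\frac{\omega^k_4-\omega^k_3}{\Omega^k}\in\left[0,1\right[,\qquad
U_k=\sum_{i<k}\nu_i.
\]
By \eqref{e:marg}, $T^k_j=(6T^0_j/m)Z_j(k)\prod_{i<k}w_j\cdot\omega^i$. For
$j=3,4,5,6$, the quotient $w_j\cdot\omega^i/\Omega^i$ equals
$e^{-2\sigma}(1-\alpha\nu_i)$, $1-\mu_i$, $1+\mu_i$, and
$e^\beta(1-\nu_i/2)$, respectively. As $\alpha\le1/4$, it follows that
\begin{gather}
\frac{T^k_4T^k_5}{(T^k_3)^2}\le
m^2\exp\Big(6k\sigma+4\alpha U_k-\sum_{i<k}\mu_i^2\Big),\label{e:45}\\
T^k_6\le\frac{T^k_6}{T^k_3}\le m\exp\big(3k\beta-U_k/4\big).\label{e:6}
\end{gather}

\emph{Step 3: the group $B_2$ unbalances states $1$ and $2$.} Let $k<n_1$
satisfy $Z_2(k)\ge Z_1(k)$. Since $w_2\ge e^{-1000\pi}w_1$, we have
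$T^k_2\ge T^k_1/e$. As $T^k_1+T^k_2\ge1/2$, this gives $T^k_2\ge1/8$, and so
$z^k_1\ge125e^{-2}\pi\ge2z^k_2$. Together with \eqref{e:small}, this yields
$\mu_k\ge1/11$. Therefore
\begin{equation}\label{e:mu}
\sum_{i<n_1}\mu_i^2\ge\frac{n_1}{242}\ge\frac{12c_1}{\pi}.
\end{equation}

\emph{Step 4: the group $B_6$ is pushed down.} We claim that
\begin{equation}\label{e:U}
U_{n_2}\ge c_2/(\pi\alpha).
\end{equation}
We may assume that $\alpha U_{n_2}\le c_1/\pi$. Let $n_2/2\le k<n_2$. For
large $\kappa$ we have $k\ge n_1$, so \eqref{e:45} and \eqref{e:mu} give
$\min\{T^k_4,T^k_5\}\le T^k_3$. Applying \eqref{e:late} to $z^k_1$ and
$z^k_2$, we obtain
\[
\pi/8\le T^k_3+2\min\{T^k_4,T^k_5\}+2T^k_6\le3(T^k_3+T^k_6).
\]
Hence $z^k_3-z^k_4\ge\alpha(T^k_3+T^k_6)/3\ge\alpha\pi/72$. By
\eqref{e:small} and \eqref{e:late},
\[
\nu_k=\frac{\pi(z^k_3-z^k_4)}{z^k_3z^k_4\,\Omega^k}
\ge\frac{\alpha}{72\cdot64\cdot16}\ge10^{-5}\alpha.
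\]
There are at least $c_1/(4\pi\alpha^2)$ such indices $k$, which proves
\eqref{e:U}.

\emph{Step 5: conclusion.} We have $n\ge n_2$. By \eqref{e:6}, \eqref{e:U},
and the choice of $\beta$,
\[
T^n_6\le m\exp\big(-c_2/(8\pi\alpha)\big).
\]
Since $1/\alpha=\sqrt{\kappa/30}$ and $\pi\beta\ge\kappa^{-2}$, this is at
most $\pi\beta/256$ for large $\kappa$. Then \eqref{e:gap} gives
$F(q^n)-v\ge E_n\ge\pi\beta^2/128$, which is a positive absolute multiple of
$\kappa/(\pi n^2)$.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{t:low}, the bounds on values in
Theorem~\ref{t:main}(1) and (2a), for fixed $\delta<1/3$, are attained up to
logarithmic factors. For $n$ of order $\kappa^{3/2}/\pmin$, the error can
still be of order $\pmin/\kappa^2$, so the exponential bound in (2b) cannot
start substantially earlier. We do not claim that the dependence of the
waiting time on $\delta$ is optimal.
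\end{remark}

\section{Conclusions}

After a random perturbation of arbitrary costs, the $O(1/n)$ estimate of
\cite{BL} improves to $\widetilde O(\kappa/(\pmin n^2))$ in expectation. With
probability $1-\delta$, it improves to linear convergence after a number of
iterations polynomial in $\kappa$, $1/\pmin$, $1/\delta$, and $L$. The
recurrence is unchanged, so these results apply to the Blahut--Arimoto
algorithm for rate-distortion problems as it is normally run. Like
\cite[Theorem~3.1]{BL}, they concern a fixed multiplier. Multipliers selected
by bisection depend on the perturbation and are not covered by our analysis.

\end{document}
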